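\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{question}[theorem]{Question}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rn}[1]{\|#1\|_{\square}}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\dist}{dist}

\title{Agnostically Learning Polytopes with Queries\\ in Quasi-Polynomial Time}
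\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider agnostic learning with membership queries under the standard Gaussian distribution on $\R^d$. Diakonikolas, Kane, Kontonis, Tzamos and Zarifis showed that intersections of $k$ halfspaces can be learned in this model to error $\mathrm{opt}+\eps$ in time $\poly(d)\,2^{\poly(\log(k)/\eps)}$. We give an improper learner with running time
\[
\poly(d)\cdot\min\Big\{2^{\polylog(k/\eps)},\ k^{\widetilde O(1/\eps^2)\log\log k}\Big\}.
\]
The first bound is quasi-polynomial when both $k$ and $1/\eps$ are polynomial in $d$, a regime where earlier algorithms take exponential time. The second lowers the cost at fixed accuracy from $k^{O(\log k)}$ to $k^{O(\log\log k)}$. The first bound also holds for:
\begin{itemize}
\item agnostically learning decision trees with $k$ leaves and a halfspace at every node;
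\item agnostic regression of bounded labels against piecewise affine functions with $k$ pieces of $k$ facets each;
\item learning unions and majorities of $k$ polytopes with $k$ facets each, from noiseless labels.
\end{itemize}
The main ingredient is geometric. A polytope with $k$ facets and Gaussian measure $\mu$ keeps half of its measure when it is shrunk towards its Gaussian centroid by a factor $1-1/\polylog(k/\mu)$. This allows us to peel any polytope into layers, each approximated by a polynomial whose translates span a space of quasi-polynomial dimension. Correlation with such polynomials can be found with queries.
\end{abstract}

\section{Introduction}

\paragraph{Agnostic Learning with Queries}
An agnostic learner~\cite{KSS94} receives arbitrary labels and must predict almost as well as the best function in a given class. With random examples this is expensive even for one halfspace and Gaussian inputs. Polynomial regression~\cite{KKMS08} reaches excess error $\eps$ in time $d^{\poly(1/\eps)}$, and statistical query and cryptographic lower bounds indicate that this is necessary~\cite{DKPZ21,DKR23}. Feldman~\cite{Fel08} asked whether it helps to let the learner choose the points to be labeled. Diakonikolas, Kane, Kontonis, Tzamos and Zarifis~\cite{DKKTZ24} proved that it does. They use queries to find a low-dimensional subspace that contains a good hypothesis, and then run polynomial regression in that subspace.

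\paragraph{Intersections of Halfspaces}
We call an intersection of at most $k$ closed halfspaces a \emph{$k$-polytope}. It may be unbounded, and it may be all of $\R^d$. Polytopes are the main Boolean application of~\cite{DKKTZ24}, where they are learned in time $\poly(d)\,k^{\poly(\log(k)/\eps)}$. With random examples the known bound is $d^{\poly(\log(k)/\eps)}$~\cite{KOS08}. So queries were known to reduce the base of the running time, but not the exponent. They gave no improvement for $k\ge d$, and the time remained exponential for $\eps=1/\poly(d)$.

\paragraph{This Work: Many Halfspaces and Small Error}
We ask whether the exponent is inherent.

\begin{question}\label{q:main}
Can queries be used to agnostically learn an intersection of $\poly(d)$ halfspaces substantially faster than polynomial regression? Is quasi-polynomial time enough for excess error $1/\poly(d)$?
\end{question}

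The answer to both parts is yes.

\subsection{Our Results}

\paragraph{Problem Definition}
All expectations are over the standard Gaussian measure $\gamma$ unless stated otherwise. Throughout, $k\ge3$ and $\eps,\delta\in(0,1/2]$. We count operations on real numbers, including Gaussian sampling and eigendecomposition at their usual cost.

\begin{definition}[Agnostic Query Learning]
An adversary fixes a measurable $y:\R^d\to\{\pm1\}$, and the learner may ask for $y(x)$ at any $x$. To learn a class $\mathcal C$, it must output, with probability at least $1-\delta$, a hypothesis $h$ with
\[
\Pr[h(x)\ne y(x)]\le\inf_{c\in\mathcal C}\Pr[c(x)\ne y(x)]+\eps .
\]
In the real-valued version, $y$ takes values in $[-1,1]$ and the loss is $\E[(h-y)^2]$. The hypothesis makes no queries. Our time bounds cover both learning and evaluating it.
\end{definition}

\subsubsection{Agnostically Learning Polytopes}

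For a sufficiently large absolute constant $C_0$, put
\begin{equation}\label{eq:W}
W(k,\eps)=\min\Big\{2^{C_0\log^{14}(k/\eps)},\ k^{C_0\,\eps^{-2}\log^2(1/\eps)\,\log\log k}\Big\}.
\end{equation}

\begin{theorem}[Agnostic Query Learner for Polytopes]\label{thm:main}
Intersections of $k$ halfspaces in $\R^d$ can be agnostically learned with queries in time $\poly(d,W(k,\eps),\log(1/\delta))$.
\end{theorem}

\paragraph{Comparison with Earlier Algorithms}
When $k$ and $1/\eps$ are polynomial in $d$, the running time drops from $2^{\poly(d)}$ to $2^{\polylog(d)}$. Statistical query algorithms have complexity $2^{d^{\Omega(1)}}$ in this regime~\cite{DKPZ21}. For fixed $\eps$ and $k=\poly(d)$, the time drops from $d^{O(\log d)}$ to $d^{O(\log\log d)}$, against a statistical query lower bound of $d^{\widetilde\Omega(\log d)}$~\cite{HSSV22}. Our learner runs in polynomial time whenever $k/\eps\le 2^{(\log d)^{1/14}}$. The bound of~\cite{DKKTZ24} is polynomial only if $1/\eps\le\polylog(d)$.

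\subsubsection{Learning Functions Built from Polytopes}

Theorem~\ref{thm:main} follows from a stronger statement. We can construct one explicit function that no polytope distinguishes from the labels.

\begin{theorem}[Simulating the Labels]\label{thm:sim}
Given query access to $y:\R^d\to[-1,1]$, one can compute in time $\poly(d,W(k,\eps),\log(1/\delta))$ a function $g:\R^d\to[-1,1]$ such that, with probability at least $1-\delta$:
\begin{enumerate}
\item $|\E[(y-g)\one_P]|\le\eps$ for every $k$-polytope $P$;
\item $|\E[(y-g)g]|\le\eps$ and $|\E[(y-g)\sign(g)]|\le\eps$.
\end{enumerate}
\end{theorem}

\paragraph{Concrete Applications}
Replacing $\eps$ by $\eps/k$ changes the first bound in~\eqref{eq:W} only polynomially. We can therefore treat functions assembled from many polytopes, even when their surface area is large. In the corollaries below, $\delta$ is a constant.

\begin{corollary}[Halfspace Decision Trees]\label{cor:trees}
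Decision trees with $k$ leaves, of any depth, whose nodes test arbitrary halfspaces can be agnostically learned with queries in time $\poly(d)\,2^{\polylog(k/\eps)}$.
\end{corollary}

Call $c:\R^d\to\R$ a \emph{$k$-piece function} if $\R^d$ can be partitioned, up to a null set, into at most $k$ many $k$-polytopes on each of which $c$ is affine. A maximum of $k$ affine functions is an example. We assume neither continuity nor a bound on the coefficients.

\begin{corollary}[Piecewise Affine Regression]\label{cor:pl}
For labels in $[-1,1]$, the $k$-piece functions can be agnostically learned with queries in time $\poly(d)\,2^{\polylog(k/\eps)}$. In particular, for ReLU networks with $N$ hidden units, of any depth and with any weights, the time is $\poly(d)\,2^{\poly(N,\log(1/\eps))}$.
\end{corollary}

The bound stated in~\cite{DKKTZ24} for networks with bounded weights is $\poly(d)\,2^{\poly(N/\eps)}$.

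\begin{corollary}[Unions and Majorities of Polytopes]\label{cor:maj}
Suppose $y=\sign(\sum_i w_i\one_{P_i}-\frac12)$, where the $P_i$ are $k$-polytopes and the $w_i$ are integers with $\sum_i|w_i|\le k$. Then $y$ can be learned with queries to error $\eps$ in time $\poly(d)\,2^{\polylog(k/\eps)}$.
\end{corollary}

\begin{table}[t]
\centering\small
\caption{Running times for agnostic learning under the Gaussian. The last two columns omit a factor $\poly(d)$.}
\begin{tabular}{@{}lccc@{}}
\toprule
Concept class & Examples \cite{KOS08} & Queries \cite{DKKTZ24} & Queries (this paper)\\
\midrule
$k$-polytopes & $d^{\poly(\log(k)/\eps)}$ & $2^{\poly(\log(k)/\eps)}$ & $2^{\polylog(k/\eps)}$\\
$k$-polytopes, fixed $\eps$ & $d^{O(\log k)}$ & $k^{O(\log k)}$ & $k^{O(\log\log k)}$\\
Halfspace trees, $k$ leaves & $d^{\poly(k/\eps)}$ & $2^{\poly(k/\eps)}$ & $2^{\polylog(k/\eps)}$\\
\bottomrule
\end{tabular}
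\end{table}

\paragraph{Proper versus Improper Learning}
Our learners are improper. The authors of~\cite{DKKTZ24} gave evidence that proper learning with queries is hard, and asked for a lower bound against improper learners. Our results rule out any such bound of the form $2^{(1/\eps)^{\Omega(1)}}$, even for $\poly(1/\eps)$ halfspaces in $\poly(1/\eps)$ dimensions. We do not know whether time $\poly(d,k,1/\eps)$ is possible, and we have not optimized the exponent $14$.

\section{Technical Overview}

When $k\ge d$ there is no small subspace to find. Low degree does not help for small $\eps$ either, since even one halfspace needs degree $\poly(1/\eps)$. We use a different measure of complexity. The \emph{rank} of a polynomial is the dimension of the span of its translates. For example, $(a\cdot x)^m$ has rank $m+1$ in any dimension. Define
\begin{equation}\label{eq:norm}
\rn f=\sup_{p\ne0}\frac{|\E[fp]|}{\sqrt{\rank(p)}\,\|p\|_2},
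\end{equation}
where $p$ ranges over polynomials and $\|p\|_2^2=\E[p^2]$.

\subsection{From Queries to Low-Rank Polynomials}

Split the variables into a prefix and a suffix. Across any such split, a polynomial of rank $R$ is a sum of $R$ products. We scan the coordinates and maintain a small space of functions of the prefix, keeping those that correlate noticeably with the labels. This takes only pairs of queries that share a suffix. Together with boosting, it gives in time $\poly(d/\eta)$ a bounded function $g$ with $\rn{y-g}\le\eta$. This part of the paper adapts known methods, which we credit in Section~\ref{sec:related}.

\subsection{From Low-Rank Polynomials to Polytopes}

The main task is to show that such a $g$ also matches the labels on every polytope.

\begin{theorem}[Structure Theorem]\label{thm:structure}
For every $k$-polytope $P\subseteq\R^d$ and every measurable $f:\R^d\to[-1,1]$,
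\[
|\E[f\one_P]|\le\eps+W(k,\eps)\,\rn f .
\]
\end{theorem}

\paragraph{Peeling}
The standard way to approximate $\one_P$ is to blur its boundary at a scale proportional to $\eps$. This is the source of the exponent $\poly(1/\eps)$. We instead remove a blurred inner copy of $P$ that has half of its measure. What remains splits into $O(k)$ polytopes, and we recurse on each. After $O(\log(1/\eps))$ rounds the leftover has measure at most $\eps$. Only $k^{O(\log(1/\eps))}$ pieces arise, so we can ignore those of measure below $e^{-L}$, where $L=O(\log k\,\log(1/\eps))$.

The pieces become thin as the recursion proceeds. However, a convex set of measure $e^{-L}$ is thin in only $O(L)$ directions. We blur very little in these directions, and at scale $1/\poly(L)$ in all others. The result is close to a polynomial that has large degree in $O(L)$ variables and degree $\poly(L)$ in the rest. Its rank is $2^{\poly(L)}$.

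\paragraph{Shrinking}
We need room for this blur inside every piece. Nazarov's inequality bounds the measure near the boundary of a polytope only additively, which says nothing about a piece of measure $e^{-L}$. We prove a relative bound: shrinking the piece by a factor $1-1/\poly(L)$ costs at most half of its measure. The number of facets matters here. A centered ball of measure $1/2$ in $\R^n$ loses almost all of its measure when shrunk by $1-\omega(n^{-1/2})$.

For the proof, we project a Gaussian point onto a shrunken copy of the polytope. Gaussian integration by parts and a count of the faces show that the point moves a short distance and lands on a face of small codimension. A perturbation of the projection is then an injective map that compresses only a few directions. Hence the shrunken copy, slightly enlarged, has measure $2^{-\poly(L)}$. Log-concavity turns this weak bound into the factor $1/2$, for a smaller amount of shrinking.

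\paragraph{Fixed Accuracy}
For fixed $\eps$, a smooth version of $\one_P$ is close to its Hermite expansion of degree $m=O(\log k)$. This expansion is a combination of $k^{O(m)}$ polynomials of rank at most $2^m$. Their total weight is only $(\log k)^{O(m)}=k^{O(\log\log k)}$, and Theorem~\ref{thm:structure} pays for the weight and not for the number of terms.

\section{Related Work}\label{sec:related}

\paragraph{Comparison to Prior Work}
The closest work is~\cite{DKKTZ24}, which is to our knowledge the best previous agnostic query learner for Gaussian polytopes. It builds on the surface area method of Klivans, O'Donnell and Servedio~\cite{KOS08}. Pesenti, Slot and Wiedmer~\cite{PSW26} improved the degree in that method to $\widetilde O(\log(k)/\eps^2)$, and Tikhonov and Vasilyan~\cite{TV26} gave proper learners from random examples. All of these bounds are exponential in $1/\eps$ and at least $k^{\Omega(\log k)}$ when $k=d$. For noiseless learning of intersections of halfspaces with queries, see~\cite{KP98,GKM12}. Esfandiari and Hajiaghayi~\cite{EH27} use approximations of small total weight to learn compositions of halfspaces in time $2^{o(d)}$, from random examples under any distribution on the cube.

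\paragraph{Agnostically Learning Boolean Functions with Queries}
Our results are geometric counterparts of results on the Boolean cube. Gopalan, Kalai and Klivans~\cite{GKK08} agnostically learn decision trees in polynomial time. With Mansour's theorem~\cite{Man95}, their algorithm learns $s$-term DNFs in time $\poly(d)\,s^{O(\log\log s)}$ for fixed $\eps$, and in quasi-polynomial time for inverse-polynomial $\eps$. Gheorghiu~\cite{Ghe27} recently made the first of these bounds polynomial. The DNF results use the fact that wide terms can be discarded, whereas a facet may involve every coordinate.

\paragraph{Origins of the Techniques}
Our notion of rank is the partial derivative measure of Nisan and Wigderson~\cite{NW96}, which was used for exact learning in~\cite{KS06}. The scan in Section~\ref{sec:alg} is the tensor-train decomposition~\cite{Ose11}, in the form used by Bakshi et al.~\cite{BBK25} for agnostic learning of quantum matrix product states. We replace their measurements by the two-query estimator of~\cite{GL89,KM93}. The boosting step follows~\cite{TTV09,KK09,Fel10}; see also~\cite{GHKRW23} for guarantees like those of Theorem~\ref{thm:sim}.

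The link between the divergence of a projection and the dimension of a face is standard in statistics~\cite{MW00}. Milo~\cite{Mil26} recently applied a spherical version to polytopes with few facets. Section~\ref{sec:fixed} follows the plan of Mansour's proof. It uses smoothing and truncation as in~\cite{PSW26}, and derivative bounds of the kind found in~\cite{Ben90,HKM12}.

\section{Roadmap, Notation, and Preliminaries}

\subsection{Roadmap}
Section~\ref{sec:alg} gives the algorithm. Section~\ref{sec:shrink} proves the shrinking inequality, and Section~\ref{sec:structure} proves Theorem~\ref{thm:structure}. Section~\ref{sec:learning} derives the learning results.

\subsection{Notation and Preliminaries}

\paragraph{Basic Notation}
Logarithms are natural. We write $|x|$ for the Euclidean norm, $\proj_V$ for orthogonal projection onto $V$, and $\clip$ for truncation to $[-1,1]$. We set $\sign(0)=1$. Constants in $O(\cdot)$ are absolute. We use repeatedly that the median of means estimates the mean of a random variable with second moment $O(1)$ to within $\xi$, with probability $1-\delta$, from $O(\xi^{-2}\log(1/\delta))$ samples.

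\paragraph{Gaussian Space}
Let $\phi$ be the density of $\gamma$. We write $\ip fg=\E[fg]$ and $\|f\|_p=(\E|f|^p)^{1/p}$. The orthonormal Hermite polynomials are $H_j$, and $H_\alpha(x)=\prod_jH_{\alpha_j}(x_j)$. Mehler's formula states that $\E_zH_j(rx+\sqrt{1-r^2}\,z)=r^jH_j(x)$. Thus the operator $T_\rho f(x)=\E_zf(\sqrt{1-\rho^2}\,x+\rho z)$ multiplies the degree-$j$ part of $f$ by $(1-\rho^2)^{j/2}$. It is a contraction in $L^1$.

\begin{fact}\label{fact:convex}
\begin{enumerate}
\item[(a)] {\rm\cite{Tal96}} Any probability measure $\nu$ on $\R^n$ has a coupling $(x,x')$ with $\gamma$ such that $\E|x-x'|^2\le2\,\mathrm{KL}(\nu\|\gamma)$.
\item[(b)] {\rm\cite{Pre73}} Marginals of log-concave functions are log-concave.
\item[(c)] {\rm\cite{KPB61}} A nonnegative random variable $X$ with a log-concave density has $\mathrm{Var}[X]\le(\E X)^2$.
\end{enumerate}
\end{fact}

\begin{fact}\label{fact:nazarov}
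Let $M(x)=\max_{i\le k}(a_i\cdot x-b_i)$ with unit vectors $a_i$. Let $P=\{M\le0\}$ and $\Gamma=\sqrt{2\log k}+2$.
\begin{enumerate}
\item[(a)] {\rm(Nazarov; see \cite[Theorem 1]{CCK17})} $\Pr[t<M\le t+\sigma]\le\sigma\Gamma$ for all $t\in\R$ and $\sigma>0$.
\item[(b)] {\rm(Nazarov and Ledoux; see \cite{KOS08})} $\|T_\rho\one_P-\one_P\|_1=O(\rho\Gamma)$ for all $\rho\in(0,1)$.
\end{enumerate}
\end{fact}

\paragraph{Rank}
Recall that $\rank(p)=\dim\mathrm{span}\{p(\cdot+v):v\in\R^d\}$. The rank is unchanged by rotations and by adding unused variables. By Taylor's formula, a space of polynomials that is closed under differentiation is closed under translation. Its dimension therefore bounds the rank of each of its elements.

\begin{lemma}\label{lem:rank}
Let $p\ne0$ have rank $R$. Then $p$ has degree less than $R$ in each variable. For every $j$ we can write $p(x)=\sum_{i\le R}s_i\,\varphi_i(x_{\le j})\,\psi_i(x_{>j})$, with $\|\varphi_i\|_2=\|\psi_i\|_2=1$ and $\sum_i|s_i|\le\sqrt R\,\|p\|_2$.
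\end{lemma}
\begin{proof}
Suppose $p$ has degree $e$ in some variable. Its finite differences of orders $0,\dots,e$ in that variable are linearly independent combinations of translates, so $e<R$. Next, let $q_1,\dots,q_R$ be a basis for the span of the translates. Then $p(u+v)=\sum_iq_i(u)c_i(v)$ for some polynomials $c_i$. Taking $u=(x_{\le j},0)$ and $v=(0,x_{>j})$ shows that $p$ is a kernel of rank at most $R$. Its singular values satisfy $\sum_is_i^2=\|p\|_2^2$, and Cauchy--Schwarz finishes the proof.
\end{proof}

\section{From Queries to Low-Rank Polynomials}\label{sec:alg}

\subsection{Finding a Correlated Polynomial}

\begin{proposition}[Weak Learner]\label{prop:weak}
Given $\eta\in(0,1)$ and query access to $f:\R^d\to[-1,1]$, Algorithm 1 runs in time $\poly(d,1/\eta,\log(1/\delta))$. It returns a polynomial $u$ with $\|u\|_2\le1$ that can be evaluated in time $\poly(d/\eta)$. If $\rn f>\eta$, then $|\ip fu|\ge\eta/2$ with probability at least $1-\delta$.
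\end{proposition}

For functions $u,v$ of the first $j$ coordinates, define
\begin{equation}\label{eq:gram}
G_j(u,v)=\E\big[u(x)f(x,z)\,v(x')f(x',z)\big],
\end{equation}
where $x,x'\in\R^j$ and $z\in\R^{d-j}$ are independent standard Gaussians. Then $G_j(u,u)=\E_z(\E_x[u(x)f(x,z)])^2\ge0$. By Bessel's inequality, the trace of $G_j$ on any finite-dimensional subspace is at most $\|f\|_2^2\le1$.

\begin{center}
\fbox{\parbox{0.93\textwidth}{
\textbf{Algorithm 1: Scanning the Coordinates}
\begin{enumerate}
\item Set $q=\lceil\eta^{-2}\rceil$ and $\theta=\eta^2/(6d^2)$. Let $U_0$ be the space of constants.
\item For $j=1,\dots,d$:
\begin{enumerate}
\item Let $U_j'$ have the orthonormal basis $\{u(x_{<j})H_e(x_j)\}$, where $u$ ranges over the stored orthonormal basis of $U_{j-1}$ and $0\le e<q$.
\item Compute a symmetric estimate $\widehat G_j$ of $G_j$ on $U_j'$, to within $\theta/2$ in operator norm.
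\item Let $U_j$ be spanned by the eigenvectors of $\widehat G_j$ with eigenvalue at least $\theta$, and store them. If $\dim U_j=0$ or $\dim U_j>2/\theta$, return $0$.
\end{enumerate}
\item Return a unit vector $u\in U_d$.
\end{enumerate}}}
\end{center}

\begin{proof}[Proof of Proposition~\ref{prop:weak}]
Each $U_j'$ has dimension at most $N=2q/\theta$. The basis of $U_j$ is stored by its coefficients in the basis of $U_j'$. So all basis functions can be evaluated at a point with $d$ matrix--vector products. For unit vectors $u,v$, the random variable in~\eqref{eq:gram} has second moment at most $1$, and a sample of it costs two queries. We estimate every entry of every $G_j$ to within $\theta/(2N)$, which gives the required accuracy. With probability $1-\delta$ all estimates succeed within the stated time. Assume that they do.

On unit vectors of $U_j$ we have $G_j(u,u)\ge\theta/2$, so the trace bound gives $\dim U_j\le2/\theta$. Since $G_d(u,u)=\ip fu^2$ has rank at most one, we also have $\dim U_d\le1$. Moreover,
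\begin{equation}\label{eq:discard}
G_j(u,u)\le\frac{3\theta}2\|u\|_2^2=\Big(\frac\eta{2d}\Big)^2\|u\|_2^2\qquad\text{for all }u\in U_j'\text{ with }u\perp U_j .
\end{equation}
If some $U_j$ is zero, we regard all later spaces as zero.

Suppose that $|\ip fp|>\eta\sqrt R$ for a polynomial $p$ of rank $R$ with $\|p\|_2=1$. Then $R<\eta^{-2}$, so $p$ has degree less than $q$ in each variable. Let $\Pi_j$ and $\Pi_j'$ be the orthogonal projections onto $U_j\otimes L^2(\R^{d-j},\gamma)$ and $U_j'\otimes L^2(\R^{d-j},\gamma)$. The map $\Pi_0$ is the identity, and the degree bound gives $\Pi_{j-1}p=\Pi_j'p$. Therefore
\[
p-\Pi_dp=\sum_{j=1}^d(\Pi_j'-\Pi_j)p .
\]
Fix $j$ and expand $p$ as in Lemma~\ref{lem:rank}. Let $\varphi_i'$ be the projection of $\varphi_i$ onto $U_j'\cap U_j^\perp$. By Cauchy--Schwarz in $z$ and~\eqref{eq:discard},
\[
|\ip f{(\Pi_j'-\Pi_j)p}|\le\sum_i|s_i|\,\sqrt{G_j(\varphi_i',\varphi_i')}\le\frac{\eta\sqrt R}{2d}.
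\]
Summing over $j$ gives $|\ip f{\Pi_dp}|\ge\eta\sqrt R/2\ge\eta/2$. So $U_d$ is spanned by a unit vector $u$, and $\Pi_dp=\ip pu\,u$. Since $|\ip pu|\le1$, we get $|\ip fu|\ge\eta/2$.
\end{proof}

\subsection{Matching All Low-Rank Polynomials}

\begin{proposition}[Boosting]\label{prop:boost}
Given $\eta\in(0,1)$ and query access to $y:\R^d\to[-1,1]$, Algorithm 2 runs in time $\poly(d,1/\eta,\log(1/\delta))$. With probability at least $1-\delta$, it returns $g:\R^d\to[-1,1]$ with
\[
\rn{y-g}\le2\eta,\qquad|\ip{y-g}g|\le\eta,\qquad|\ip{y-g}{\sign(g)}|\le\eta .
\]
\end{proposition}

\begin{center}
\fbox{\parbox{0.93\textwidth}{
\textbf{Algorithm 2: Simulating the Labels}\\
Start from $g=0$ and repeat at most $\lfloor4/\eta^2\rfloor+1$ times:
\begin{enumerate}
\item Run Algorithm 1 on $(y-g)/2$ to obtain $u$.
\item For each $v\in\{u,g,\sign(g)\}$, compute an estimate $c_v$ of $\ip{y-g}v$ to within $\eta/4$.
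\item If some $v$ has $|c_v|\ge3\eta/4$, replace $g$ by $\clip(g+\frac\eta2\sign(c_v)\,v)$. Otherwise stop.
\end{enumerate}
Return $g$.}}
\end{center}

\begin{proof}
The current $g$ is evaluated by replaying the updates, which needs no queries. The variables $(y-g)v$ have second moment at most $4$. We allow each call and each estimate failure probability $\delta\eta^2/20$, and assume that none fails.

At an update we have $\sign(c_v)\ip{y-g}v\ge\eta/2$ and $\|v\|_2\le1$. Clipping cannot increase the distance to $y$. So $\|y-g\|_2^2$ decreases by at least $\eta^2/2-\eta^2/4=\eta^2/4$. It starts at most at $1$, and hence the algorithm stops in step 3. At that point $|\ip{y-g}v|<\eta$ for all three choices of $v$. For $v=u$, Proposition~\ref{prop:weak} then implies $\rn{(y-g)/2}\le\eta$.
\end{proof}

\section{Shrinking a Polytope of Small Measure}\label{sec:shrink}

In this section $K\ge2$, $\ell=\log(4K)\ge2$ and $L\ge\ell$. We fix a polytope
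\[
Q=\{x\in\R^n:a_i\cdot x\le b_i\text{ for all }i\}\qquad\text{with}\qquad\gamma(Q)\ge e^{-L},
\]
given by at most $K$ inequalities with $a_i\ne0$. Let $\nu$ be $\gamma$ conditioned on $Q$, and let $c$ be the mean of $\nu$. Write $s_i=b_i-a_i\cdot c>0$ for the slacks at $c$. For $0\le t<1$, define
\[
Q_t=c+(1-t)(Q-c)=\{x:a_i\cdot x\le b_i-ts_i\text{ for all }i\}.
\]

\begin{proposition}[Shrinking Inequality]\label{prop:shrink}
There is an absolute constant $c_0>0$ such that $\gamma(Q_\tau)\ge\gamma(Q)/2$ for $\tau=c_0/(\ell^2L\log L)$.
\end{proposition}

\subsection{Few Directions Are Thin}

\begin{lemma}\label{lem:shape}
We have $|c|^2\le2L$ and $\E\dist(x,Q)^2\le2L$. There is a symmetric matrix $A$ with $0\prec A\preceq I$ such that
\[
|Aa_i|\le2s_i\ \text{ for all }i,\qquad\det A\ge e^{-4L},
\]
and the range $V$ of $I-A$ has dimension at most $6L$.
\end{lemma}
\begin{proof}
We have $\mathrm{KL}(\nu\|\gamma)=\log(1/\gamma(Q))\le L$, so the distance bound follows from Fact~\ref{fact:convex}(a). Let $\Sigma\succ0$ be the covariance of $\nu$, with eigenvalues $\sigma_j^2$. Gaussians maximize entropy for a given covariance, and therefore
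\[
|c|^2+\sum_j\big(\sigma_j^2-1-\log\sigma_j^2\big)\le2\,\mathrm{KL}(\nu\|\gamma)\le2L .
\]
Every term is nonnegative, which bounds $|c|$. If $\sigma_j<1/2$, then $\log(1/\sigma_j)>2/3$, and the $j$-th term is at least $2\log(1/\sigma_j)-1\ge\frac12\log(1/\sigma_j)$. Thus $\sum_{\sigma_j<1/2}\log(1/\sigma_j)\le4L$, and this sum has at most $6L$ terms.

Let $A$ have the eigenvectors of $\Sigma$, with eigenvalues $\min\{2\sigma_j,1\}$. The bounds on $\det A$ and $\dim V$ follow. Under $\nu$, the variable $b_i-a_i\cdot x$ is nonnegative and has mean $s_i$. Its density is log-concave by Fact~\ref{fact:convex}(b). So Fact~\ref{fact:convex}(c) gives $|Aa_i|^2\le4a_i^\top\Sigma a_i\le4s_i^2$.
\end{proof}

\subsection{Projecting a Gaussian Point}

Let $t_0=1/(20\ell)$. Let $\pi(x)$ be the point of $Q_{t_0}$ nearest to $x$, and let $r(x)=x-\pi(x)$. We use the standard properties of projection onto a polyhedron. The maps $\pi$ and $r$ are Lipschitz and piecewise affine, and
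\begin{equation}\label{eq:obtuse}
r(x)\cdot(v-\pi(x))\le0\qquad\text{for all }v\in Q_{t_0}.
\end{equation}
Almost every $x$ has a neighborhood on which $\pi$ is the orthogonal projection onto the affine hull of a single face, possibly $Q_{t_0}$ itself. Let $N(x)$ be the span of the normals $a_i$ whose constraints are tight on that face, and let $D(x)=\dim N(x)$. Then $r(x)\in N(x)$, and the Jacobian matrix of $r$ at $x$ is $\proj_{N(x)}$.

\begin{lemma}[Codimension Is Controlled by Distance]\label{lem:codim}
We have
\[
\E[r\cdot x]=\E D,\qquad\E|\proj_{N(x)}x|^2\le4\ell\,\E D+2,\qquad\E D\le1+5\ell\,\E|r|^2 .
\]
\end{lemma}
\begin{proof}
The first claim is Gaussian integration by parts, because $\operatorname{div}r=D$ almost everywhere. A fixed subspace $N$ of dimension $j$ has $\E\exp(|\proj_Nx|^2/4)=2^{j/2}$. At most $\binom Kj$ subspaces of dimension $j$ are spanned by normals. Summing over all of them gives
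\[
\E\exp\Big(\tfrac14|\proj_{N(x)}x|^2-\ell D(x)\Big)\le\sum_{j\ge0}\binom Kj\frac{2^{j/2}}{(4K)^j}\le e^{1/2}.
\]
Jensen's inequality yields the second claim. Finally, $r\cdot x=r\cdot\proj_{N(x)}x$, so Cauchy--Schwarz gives $(\E D)^2\le\E|r|^2\,(4\ell\,\E D+2)$. If $\E D\ge1$, the last factor is at most $5\ell\,\E D$. This proves the third claim.
\end{proof}

\begin{lemma}[The Shrunken Polytope Is Nearby]\label{lem:near}
We have $\E|r|^2=O(L)$.
\end{lemma}
\begin{proof}
Let $\pi_0(x)$ be the point of $Q$ nearest to $x$, and let $r_0=x-\pi_0$. Put $\kappa=t_0/(1-t_0)\le1/(10\ell)$. Apply~\eqref{eq:obtuse} with $v=c+(1-t_0)(\pi_0-c)$. This gives $r\cdot(\pi_0-c)\le(1+\kappa)\,r\cdot(\pi-c)$, that is,
\[
r\cdot(\pi_0-\pi)\le\kappa\,r\cdot(\pi-c).
\]
Now $\pi_0-\pi=r-r_0$ and $r\cdot\pi=r\cdot x-|r|^2\le r\cdot x$. Hence
\[
|r|^2\le r\cdot r_0+\kappa\,r\cdot x+\kappa|r||c| .
\]
Let $X=\E|r|^2$, which is finite. Taking expectations and using Lemmas~\ref{lem:shape} and~\ref{lem:codim},
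\[
X\le\sqrt{2LX}+\kappa(1+5\ell X)+\kappa\sqrt{2LX}\le2\sqrt{2LX}+1+X/2 .
\]
Therefore $X=O(L)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:shrink}}

We first turn the bound on distance into a bound on measure.

\begin{lemma}\label{lem:measure}
We have $\gamma(Q_{t_0/2})\ge\exp(-O(\ell L\log L))$.
\end{lemma}
\begin{proof}
By the previous three lemmas and Markov's inequality, there are an absolute constant $C\ge1$ and a measurable set $B$ with $\gamma(B)\ge1/2$ on which
\[
|r|\le C\sqrt L,\qquad D\le C\ell L,\qquad|\proj_{N(x)}x|\le C\ell\sqrt L,\qquad|\proj_Vx|\le C\sqrt L .
\]
Put $\theta=t_0/(4C\sqrt L)$ and define the piecewise affine map
\[
\Psi(x)=\pi(x)+\theta Ar(x).
\]

\emph{The image.} For $x\in B$ we have $a_i\cdot\Psi(x)\le b_i-t_0s_i+\theta|Aa_i||r|\le b_i-t_0s_i/2$. Thus $\Psi(B)\subseteq Q_{t_0/2}$.

\emph{Injectivity.} Take two points $x,x'$, and mark values at $x'$ with a prime. Adding two instances of~\eqref{eq:obtuse} gives $(\pi-\pi')\cdot(r-r')\ge0$. If $\Psi(x)=\Psi(x')$, then $\pi-\pi'=-\theta A(r-r')$, so $(r-r')^\top A(r-r')\le0$. This forces $r=r'$, then $\pi=\pi'$, and so $x=x'$.

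\emph{The Jacobian.} Write $N=N(x)$. The Jacobian matrix of $\Psi$ is $\proj_{N^\perp}+\theta A\proj_N$. It is the identity on $N^\perp$, so it is block triangular. Its determinant is $\theta^D$ times the determinant of the compression of $A$ to $N$. By eigenvalue interlacing and $A\preceq I$, the latter is at least $\det A$. On $B$, the Jacobian determinant is therefore at least $\theta^{C\ell L}e^{-4L}=\exp(-O(\ell L\log L))$.

\emph{The density.} We have $\Psi(x)=x-(I-\theta A)r$ and $I-\theta A=(1-\theta)I+\theta(I-A)$. So on $B$,
\[
|\Psi(x)|^2-|x|^2\le2\big(|\proj_Nx|+|\proj_Vx|\big)|r|+|r|^2=O(\ell L).
\]
Thus $\phi(\Psi(x))\ge e^{-O(\ell L)}\phi(x)$.

The change of variables formula now gives $\gamma(\Psi(B))\ge\exp(-O(\ell L\log L))\,\gamma(B)$.
\end{proof}

The set $\{(x,t):x\in Q_t\}$ is convex. By Fact~\ref{fact:convex}(b), the function $t\mapsto\log\gamma(Q_t)$ is concave. For $\tau\le t_0/2$ this gives
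\[
\log\gamma(Q_\tau)\ge\Big(1-\frac{2\tau}{t_0}\Big)\log\gamma(Q)+\frac{2\tau}{t_0}\log\gamma(Q_{t_0/2})\ge\log\gamma(Q)-O(\tau\ell^2L\log L).
\]
For small enough $c_0$, the last term is at most $\log2$. This proves Proposition~\ref{prop:shrink}.\qed

\section{From Low-Rank Polynomials to Polytopes}\label{sec:structure}

We prove Theorem~\ref{thm:structure} separately for the two terms in~\eqref{eq:W}. The case $P=\R^d$ is immediate, since the constant $1$ has rank one.

\subsection{Removing One Layer}

Keep the notation of Section~\ref{sec:shrink}, and assume $n\le K$. Let $\rho=\tau/(8\sqrt L)$, and let $w=\rho Az$ with $z\sim\gamma$. We consider the random polytope
\[
Q^w=Q_{\tau/2}-w=\{x:a_i\cdot x\le b_i-\tau s_i/2-a_i\cdot w\text{ for all }i\}.
\]

\begin{lemma}[A Blurred Inner Copy Has Low Rank]\label{lem:layer}
\begin{enumerate}
\item With probability at least $1-e^{-L}$, we have $Q^w\subseteq Q$ and $\gamma(Q\setminus Q^w)\le\gamma(Q)/2$.
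\item There is a polynomial $p$ with $\|p\|_2\le1$, $\|\E_w\one_{Q^w}-p\|_2\le e^{-L}$ and $\rank(p)\le R$. Here $R=\exp(O(\ell^5L^4\log^2L))$ depends only on $\ell$ and $L$.
\end{enumerate}
\end{lemma}
\begin{proof}
The variable $a_i\cdot w$ is a centered Gaussian with standard deviation at most $2\rho s_i$. So $|a_i\cdot w|>\tau s_i/2$ has probability at most $2\exp(-\tau^2/(32\rho^2))=2e^{-2L}$. The union of these events has probability at most $2Ke^{-2L}\le e^{-L}$. Outside it, $Q_\tau\subseteq Q^w\subseteq Q$. Proposition~\ref{prop:shrink} gives the first claim.

For the second, choose orthonormal coordinates in which $A$ is diagonal, with entries $\lambda_j$. Set $\mu_j=1+\rho^2\lambda_j^2$ and $\chi(v)=\one_{Q_{\tau/2}}(\sqrt{\mu_1}v_1,\dots,\sqrt{\mu_n}v_n)$. The function $F=\E_w\one_{Q^w}$ satisfies
\[
F(x)=\E_z\chi(v),\qquad\text{where }v_j=(x_j+\rho\lambda_jz_j)/\sqrt{\mu_j}.
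\]
By Mehler's formula, its Hermite coefficients are $\widehat F(\alpha)=\widehat\chi(\alpha)\prod_j\mu_j^{-\alpha_j/2}$. Define
\[
\Lambda=\Big\{\alpha:\prod_j\mu_j^{\alpha_j}\le e^{2L}\Big\},\qquad p=\sum_{\alpha\in\Lambda}\widehat F(\alpha)H_\alpha .
\]
Since $\|\chi\|_2\le1$, Parseval's identity gives $\|p\|_2\le1$ and $\|F-p\|_2\le e^{-L}$. The set $\Lambda$ is closed under decreasing a coordinate. So $\mathrm{span}\{H_\alpha:\alpha\in\Lambda\}$ is closed under differentiation, and $\rank(p)\le|\Lambda|$.

It remains to count. Because $\log\mu_j\ge\rho^2\lambda_j^2/2$, every $\alpha\in\Lambda$ satisfies
\[
\sum_j\alpha_j\lambda_j^2\le m:=\frac{4L}{\rho^2}=\frac{256L^2}{\tau^2}=O(\ell^4L^4\log^2L).
\]
The coordinates with $\lambda_j=1$ have total degree at most $m$, which leaves at most $(n+1)^m$ choices. There are at most $6L$ other coordinates, and each has at most $2m/\lambda_j^2$ choices. Hence
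\[
|\Lambda|\le(n+1)^m(2m)^{6L}(\det A)^{-2}=\exp(O(\ell m)).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:structure}: Small Error}

Let $a_1,\dots,a_k$ be the normals of $P$. Replace $f$ by its conditional expectation given the projection of $x$ onto their span. This preserves $\ip f{\one_P}$ and the bound $|f|\le1$. It does not increase $\rn f$, since a polynomial on the span extends to $\R^d$ with the same rank and norm. So we may work in dimension $n\le k$.

Let $\mathcal F$ be the family of finite intersections of closed halfspaces whose normals lie in $\{\pm a_1,\dots,\pm a_k\}$. Each member is described by at most $K=2k$ such inequalities. Set
\[
\ell=\log(4K),\qquad T=\lceil\log_2(2/\eps)\rceil,\qquad L=T\ell+\log(4/\eps),\qquad\zeta=2e^{-L}+\sqrt R\,\rn f,
\]
with $R$ as in Lemma~\ref{lem:layer}. We claim that for every integer $t\ge0$,
\begin{equation}\label{eq:induction}
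|\ip f{\one_Q}|\le2^{-t}\gamma(Q)+(2K)^t\zeta\qquad\text{for all }Q\in\mathcal F .
\end{equation}

For $t=0$ this follows from $|f|\le1$. Assume it for $t$, and let $Q\in\mathcal F$. If $\gamma(Q)<e^{-L}$, then $|\ip f{\one_Q}|\le\zeta$ and we are done. Otherwise Lemma~\ref{lem:layer} applies, and we write
\begin{equation}\label{eq:split}
\ip f{\one_Q}=\ip f{\E_w\one_{Q^w}}+\E_w\ip f{\one_Q-\one_{Q^w}} .
\end{equation}
By part 2 of the lemma and~\eqref{eq:norm}, the first term has absolute value at most $e^{-L}+\sqrt R\,\rn f$. The shifts $w$ for which part 1 fails contribute at most $e^{-L}$ to the second term.

Fix any other $w$. Partition $Q\setminus Q^w$ according to the first inequality of $Q^w$ that fails. Up to null sets, this gives at most $K$ disjoint members of $\mathcal F$, of total measure at most $\gamma(Q)/2$. The induction hypothesis yields
\[
|\ip f{\one_Q-\one_{Q^w}}|\le2^{-t-1}\gamma(Q)+K(2K)^t\zeta .
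\]
Substituting into~\eqref{eq:split} gives $|\ip f{\one_Q}|\le2^{-t-1}\gamma(Q)+(1+K(2K)^t)\zeta$. This proves~\eqref{eq:induction} for $t+1$.

Now take $Q=P$ and $t=T$. We have $2^{-T}\le\eps/2$ and $(2K)^T\cdot2e^{-L}\le\eps/2$. Therefore
\[
|\ip f{\one_P}|\le\eps+(2K)^T\sqrt R\,\rn f .
\]
Since $L=O(\log k\,\log(1/\eps))$, the logarithm of the coefficient is
\[
O\big(\log^9k\cdot\log^4(1/\eps)\cdot(\log\log(k/\eps))^2\big)=O(\log^{14}(k/\eps)).
\]
This is the first term of~\eqref{eq:W}.\qed

\subsection{Proof of Theorem~\ref{thm:structure}: Fixed Accuracy}\label{sec:fixed}

Write $P=\{M\le0\}$ as in Fact~\ref{fact:nazarov}. Set $\sigma=\eps/(16\Gamma)$ and $\beta=\log(8k/\eps)/\sigma$. For $t\in\R^k$ define
\[
Z(t)=\sum_{i=1}^ke^{\beta(t_i-b_i)},\qquad\Phi(t)=e^{-Z(t)},\qquad\text{and let}\quad F(x)=\Phi(a_1\cdot x,\dots,a_k\cdot x).
\]

\paragraph{Truncating the Degree}
If $M(x)\le-\sigma$, then $Z\le\eps/8$ and $F\ge1-\eps/8$. If $M(x)>\sigma$, then $Z\ge8/\eps$ and $F\le\eps/8$. The remaining points have measure at most $\eps/8$, by Fact~\ref{fact:nazarov}(a). So $\|F-\one_P\|_1\le\eps/4$.

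Let $\rho$ be a small enough constant multiple of $\eps/\Gamma$. Then Fact~\ref{fact:nazarov}(b) gives $\|T_\rho F-\one_P\|_1\le\eps/2$. Let $m=\lceil2\rho^{-2}\log(2/\eps)\rceil$. The part of $T_\rho F$ of degree above $m$ has $L^2$ norm at most $(1-\rho^2)^{m/2}\le\eps/2$. Writing $F_j$ for the degree-$j$ part of $F$, we obtain
\begin{equation}\label{eq:levels}
|\ip f{\one_P}|\le\eps+\sum_{j=0}^m|\ip f{F_j}| .
\end{equation}

\begin{lemma}[Weight at Degree $j$]\label{lem:growth}
For $j\ge1$ we have $|\ip f{F_j}|\le(2\beta j^2)^j\,\rn f$.
\end{lemma}
\begin{proof}
For vectors $v_1,\dots,v_j$, let $\mathrm{He}[v_1,\dots,v_j]=(-1)^j\phi^{-1}\partial_{v_1}\cdots\partial_{v_j}\phi$. This is the Wick product of the linear forms $v_s\cdot x$. It is symmetric and multilinear in the $v_s$. On a list of standard basis vectors with multiplicities $\alpha$, it equals $\sqrt{\alpha!}\,H_\alpha$. The following identities hold for basis vectors, and hence in general:
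\[
\partial_v\mathrm{He}[v_1,\dots,v_j]=\sum_{s=1}^j(v\cdot v_s)\,\mathrm{He}[(v_{s'})_{s'\ne s}],
\]
\[
\ip{\mathrm{He}[v_1,\dots,v_j]}{\mathrm{He}[v_1',\dots,v_j']}=\operatorname{per}(v_s\cdot v_{s'}')_{s,s'},
\]
where $\operatorname{per}$ is the permanent. By the first identity, the Wick products of the $2^j$ sublists span a space closed under differentiation. So for unit vectors, $\mathrm{He}[v_1,\dots,v_j]$ has rank at most $2^j$. By the second, it has norm at most $\sqrt{j!}$.

Next we bound the derivatives of $\Phi$. For $i\in[k]^j$, write $\partial_i=\partial_{i_1}\cdots\partial_{i_j}$. Fa\`a di Bruno's formula gives $\partial_i\Phi=e^{-Z}\sum_{\mathcal B}\prod_{S\in\mathcal B}(-\partial_{i_S}Z)$, where $\mathcal B$ ranges over the partitions of $[j]$. Mixed derivatives of $Z$ vanish, so $\sum_{i_S}|\partial_{i_S}Z|=\beta^{|S|}Z$. There are at most $j^j$ partitions, and $Z^se^{-Z}\le s!$. Thus, pointwise,
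\[
\sum_{i\in[k]^j}|\partial_i\Phi|\le\beta^j\sum_{\mathcal B}Z^{|\mathcal B|}e^{-Z}\le\beta^jj^jj!\,.
\]

In particular all derivatives of $F$ are bounded, and integration by parts gives $\sqrt{\alpha!}\,\ip F{H_\alpha}=\E[\partial^\alpha F]$. By the chain rule and multilinearity,
\[
F_j=\frac1{j!}\sum_{i\in[k]^j}\E\big[(\partial_i\Phi)(a_1\cdot x,\dots,a_k\cdot x)\big]\;\mathrm{He}[a_{i_1},\dots,a_{i_j}].
\]
Applying~\eqref{eq:norm} to each term gives $|\ip f{F_j}|\le\beta^jj^j\sqrt{2^jj!}\,\rn f\le(2\beta j^2)^j\,\rn f$.
\end{proof}

We also have $|\ip f{F_0}|\le\rn f$. So the sum in~\eqref{eq:levels} is at most $(m+1)(2\beta m^2)^m\rn f$. Here $m=O(\eps^{-2}\log(1/\eps)\log k)$ and $\log(2\beta m^2)=O(\log\log k+\log(1/\eps))$. This gives the second term of~\eqref{eq:W} and completes the proof of Theorem~\ref{thm:structure}.\qed

\section{Agnostically Learning Polytopes and Piecewise Affine Functions}\label{sec:learning}

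\subsection{Proof of Theorems~\ref{thm:sim} and~\ref{thm:main}}

Note that $W(k,\eps)\ge1/\eps$, and that dividing $\eps$ by a constant changes $W$ only polynomially.

Run Algorithm 2 with $\eta=\eps/(4W(k,\eps/4))$. Proposition~\ref{prop:boost} gives the running time and part 2 of Theorem~\ref{thm:sim}. For part 1, apply Theorem~\ref{thm:structure} to $f=(y-g)/2$ with accuracy $\eps/4$. For every $k$-polytope $P$,
\[
|\ip{y-g}{\one_P}|\le2\big(\eps/4+W(k,\eps/4)\,\eta\big)=\eps .
\]
This proves Theorem~\ref{thm:sim}.

Now let $y$ be Boolean. Obtain $g$ from Theorem~\ref{thm:sim} with accuracy $\xi$, and output $h=\sign(g)$. For any $c:\R^d\to\{\pm1\}$,
\[
\ip yh\ge\E|g|-\xi\ge\ip gc-\xi\ge\ip yc-|\ip{y-g}c|-\xi .
\]
Since $\Pr[h\ne y]=(1-\ip yh)/2$, it follows that
\begin{equation}\label{eq:boolean}
\Pr[h\ne y]\le\Pr[c\ne y]+\tfrac12\big(|\ip{y-g}c|+\xi\big).
\end{equation}
For $c=2\cdot\one_P-\one_{\R^d}$ we have $|\ip{y-g}c|\le3\xi$. Taking $\xi=\eps/2$ proves Theorem~\ref{thm:main}.\qed

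\subsection{Applications of Theorem~\ref{thm:sim}}

In the three proofs below, $g$ is given by Theorem~\ref{thm:sim} for $(k+1)$-polytopes, with accuracy $\xi=\eps/(8k)$. Computing it takes time $\poly(d)\,2^{O(\log^{14}(k/\eps))}$.

\begin{proof}[Proof of Corollary~\ref{cor:trees}]
Up to a null set, the inputs that reach a given leaf form a $k$-polytope. So a tree $c$ is almost everywhere a signed sum of at most $k$ indicators of $k$-polytopes. Hence $|\ip{y-g}c|\le k\xi$, and~\eqref{eq:boolean} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pl}]
Let $c$ be a $k$-piece function and let $\bar c=\clip(c)$. Since $|y|\le1$, the loss of $\bar c$ is at most that of $c$. On a piece $P$ where $c$ equals the affine function $c_P$, we have
\[
\bar c\,\one_P=-\one_P+\int_{-1}^1\one_{P\cap\{c_P\ge t\}}\,dt .
\]
Every set here is a $(k+1)$-polytope, so $|\ip{y-g}{\bar c}|\le3k\xi$. Therefore
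\[
\|y-\bar c\|_2^2\ge\|y-g\|_2^2+2\ip{y-g}{g-\bar c}\ge\|y-g\|_2^2-(6k+2)\xi,
\]
and we can output $g$.

For a network with $N$ hidden units, fix which units have positive input. The points with this pattern are described by $N$ strict or weak affine inequalities, and the network is affine on them. So the network is a $2^N$-piece function.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:maj}]
Let $S=\sum_iw_i\one_{P_i}-\frac12$. Then $yS\ge1/2$ everywhere, and $y-g=y\,|y-g|$. Hence
\[
\Pr[\sign(g)\ne y]\le\E|y-g|\le2\ip{y-g}S\le(2k+1)\xi\le\eps .\qedhere
\]
\end{proof}

\end{document}
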